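# Offset Greedy: Exact Pareto Regret Frontiers for Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic $K$-armed bandits with horizon $T$ in which each arm $i$ has its own budget $B_i$ for the worst-case regret relative to that arm. Lattimore (2015) described the achievable budgets up to large constant factors. We determine sharp constants. For guarantees that hold with probability $1-\delta$, we find the Pareto frontier in closed form. As $\delta\to0$, uniformly in $K$, the achievable budgets are those with
$$\sum_i w_iB_i\ \ge\ (1+o(1))\sqrt{2T\log(1/\delta)}\,\sum_i\sqrt{w_i(1-w_i)}\qquad\text{for every probability vector } w .$$
For expected regret, we find the frontier wherever the budgets are unbalanced: the smallest budget is $B_1=(1+o(1))\sum_{j\ge2}T/(2eB_j)$. In particular, a promise to lose at most $B_1\ll\sqrt{KT}$ against a default arm raises the minimax regret to $(1+o(1))(K-1)T/(2eB_1)$. Both results cover budgets up to $o(T/\sqrt{\log T})$. Both frontiers are attained by a greedy rule that adds a fixed offset to the total reward of each arm.

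## 1 Introduction

In a stochastic bandit with $K\ge2$ arms and a known horizon $T\ge2$, a policy pulls an arm $A_t\in[K]$ in each round $t$. The $n$-th pull of arm $j$ returns $r_{j,n}=\mu_j+\xi_{j,n}$, where $\mu_j\in[0,1]$ is unknown. The noise variables are independent, centered and 1-subgaussian. The regret relative to arm $i$ is the random variable
$$R_i=\sum_{t=1}^T(\mu_i-\mu_{A_t}).\tag{1.1}$$
We call $B\in(0,\infty)^K$ *achievable in expectation* if a single, possibly randomized, policy has $\mathbb E[R_i]\le B_i$ for every arm $i$ and every instance. We call $B$ *$\delta$-achievable* if a single policy has $\mathbb P(R_i>B_i)\le\delta$ for every $i$ and every instance. Since $R_i-R_j$ is deterministic, the events $\{R_i>B_i\}$ are nested, so all $K$ bounds then hold together with probability $1-\delta$. The lower boundary of the achievable set is the *Pareto regret frontier*.

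Unequal budgets arise whenever the arms differ in status. A trial may have to perform almost as well as the standard treatment, while a larger loss relative to an experimental treatment is acceptable. Lattimore (2015) showed that the cost of such a preference is governed by the condition
$$B_i\ \ge\ \min\Big\{T,\ \sum_{j\ne i}\frac{T}{B_j}\Big\}\qquad\text{for all } i.\tag{1.2}$$
If $B$ satisfies (1.2), then $252B$ is achievable in expectation. Conversely, if $B$ is achievable in expectation, then the vector with entries $8(B_i+K)$ satisfies (1.2).

These bounds leave a wide gap. With one favored arm of budget $B_1$, they place the best worst-case regret between about $1/64$ and $252^2$ times $(K-1)T/B_1$. They also do not tell us whether (1.2) has the right shape. In prediction with two experts, by contrast, the frontier is known exactly (Koolen, 2013). We therefore ask:

<p align="center"><i>What is the exact Pareto regret frontier of stochastic bandits, and which policy attains it?</i></p>

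We answer this for high-probability regret in every direction, and for expected regret when the budgets are unbalanced. The policy gives arm $j$ a fictitious initial reward $h_j$ and then plays greedily. Roughly, the offset $h_j$ adds $h_j$ to the regret relative to every other arm, and it limits the cost of wrongly abandoning arm $j$ to order $T/h_j$. We compute this cost sharply and show that no policy has a better trade-off.

### 1.1 Our Contributions

We first treat expected regret. Suppose that $B_1$ is the smallest budget and that $\sum_{j\ge2}T/B_j^2$ is small. We prove that the frontier is $B_1=\sum_{j\ge2}T/(2eB_j)$, up to a factor that tends to one (Theorem 3.3). With one favored arm, this gives the trade-off throughout the range $K\sqrt{\log T}\ll B_1\ll\sqrt{KT}$. For balanced budgets we do not find the exact constant in expectation. There we reduce the factor $252$ to $\sqrt2$, up to an additive $O(K\sqrt{\log T})$.

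We then treat high-probability regret, with no assumption of imbalance. We identify the frontier as an explicit surface parametrized by the probability simplex (Theorem 4.4). The relative error vanishes uniformly in $K$ and in the direction of $B$. For $K\ge3$ this surface is not a rescaling of (1.2). The lower bound uses a separate hard instance for each point of the surface.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $L=\log(1/\delta)$. A centered variable $\xi$ is 1-subgaussian if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. The number of pulls of arm $j$ in the first $t$ rounds is $N_j(t)$. We write $\mathrm{kl}$ for the Bernoulli relative entropy. All lower bounds use standard Gaussian noise.

## 2 Related Work

Unequal guarantees were first studied with full information, where protecting one expert is cheap (Even-Dar et al., 2008; Koolen, 2013). The closest work to ours is Lattimore (2015), who posed the bandit problem and attained (1.2) with an unbalanced version of MOSS. Our lower bound for expected regret uses his construction, in which the gap of one arm changes sign, together with an inequality of Garivier et al. (2019). Cutkosky et al. (2020) attain (1.2) with high probability up to constants and logarithms. Related trade-offs appear in conservative bandits (Wu et al., 2016) and in linear bandits with hints (Cutkosky et al., 2022). For equal budgets, high-probability lower bounds are given up to constants by Lattimore and Szepesvári (2020, Chapter 17) and, for two arms, by Bongole et al. (2025).

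Exploration bonuses proportional to $1/N_j$ are not new. They occur in reward-biased maximum likelihood (Liu et al., 2020), in policies with light-tailed regret (Simchi-Levi et al., 2022), and in quasi-optimism (Lee and Oh, 2025). For a common offset $h$, Lee and Oh (2026) prove the high-probability bound $T\log(4/\delta)/h+\frac32Kh+K$. We need different offsets for different arms, and sharp constants in both leading terms. Our analysis follows the running minimum of the index, as in Weber's (1992) proof of the Gittins index theorem.

Garivier et al. (2016) showed that exploring two arms equally and then committing loses a factor of two in gap-dependent regret. Jin et al. (2021) removed this factor by pulling one arm until its mean is essentially known and testing the others against that number. Our tuning for expected regret uses the same device, through a very large offset on the favored arm.

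## 3 The Frontier for Expected Regret

All our upper bounds use the following policy.

> **Algorithm 1: Offset Greedy**
>
> **Input:** offsets $h_1,\dots,h_K>0$.
>
> Define $U_j(0)=+\infty$ and $U_j(n)=(r_{j,1}+\dots+r_{j,n}+h_j)/n$ for $n\ge1$.
>
> **For** $t=1,\dots,T$: pull the arm $j$ with the largest index $U_j(N_j(t-1))$, breaking ties toward the smallest label.

Throughout, $H_i=\sum_{j\ne i}h_j$.

### 3.1 Warm-Up: Two Arms

We begin with an informal calculation, which the proofs do not use. Suppose that $\mu_1$ is known and serves as the index of arm 1. Then arm 2 is played until its total reward falls $h_2$ short of what arm 1 would have earned on average. The expected regret relative to arm 1 is therefore at most about $h_2$. If arm 2 is better by $\Delta$, this shortfall occurs with probability at most $e^{-2h_2\Delta}$. The expected regret relative to arm 2 is then at most
$$\max_{\Delta>0}\ T\Delta e^{-2h_2\Delta}=\frac{T}{2eh_2}.$$
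This suggests the frontier $B_1B_2=T/(2e)$.

When $\mu_1$ is unknown, we take $\sqrt T\ll h_1\ll B_2$. The index of arm 1 then stays above $\mu_1$ with high probability, and it ends only about $h_1/T$ above $\mu_1$. This is negligible next to the critical gap $1/(2h_2)$.

### 3.2 Upper and Lower Bounds for $K$ Arms

With more arms, a good arm competes against a random level that changes over time. We show that this level is nearly constant after a small fraction of the horizon, whatever the number of arms. This gives the constant $1/(2e)$ in the next bound.

**Theorem 3.1.** *Let $D=(K-1)\big(2+\sqrt{2\log(2T)}\big)$. For every instance and every arm $i$, Algorithm 1 satisfies*
$$\mathbb E[R_i]\le H_i+D+\frac{T}{h_i}\min\bigg\{\frac12,\ \ e^{-h_i^2/(4T)},\ \ \frac1{2e}+3\Big(\frac{h_i(H_i+D+\sqrt T)}{T}\Big)^{1/3}\bigg\}.$$

We prove Theorem 3.1 in Appendix A.1. Its first bound already improves the constant of Lattimore (2015). If $B_i\ge\sum_{j\neq i}T/B_j$ for all $i$, then the offsets $h_j=T/(\sqrt2B_j)$ give $\mathbb E[R_i]\le\sqrt2B_i+D$.

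**Theorem 3.2.** *Suppose that a policy has $\mathbb E[R_j]\le B_j\le T/(2e)$ for all $j\ge2$ and all instances. Then on some instance*
$$\mathbb E[R_1]\ \ge\ \sum_{j\ge2}\frac{T}{2eB_j}\Big(1-\frac{\sqrt T}{B_j}\Big).$$
*If $K=2$ and the policy pulls the arms in pairs until a stopping time and then commits to one arm, the bound holds with $e$ in place of $2e$.*

We prove Theorem 3.2 in Appendix B.1. Its second statement shows that equal exploration followed by commitment loses a factor of two here as well.

### 3.3 The Exact Constant

The two bounds meet when the budgets are unbalanced.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all $K$ and $T$. Let $B_1\le B_2\le\dots\le B_K$ satisfy*
$$B_1=\frac1{2e}\sum_{j\ge2}\frac T{B_j},\qquad \sum_{j\ge2}\frac{T}{B_j^2}\le\eta,\qquad B_K\le\frac{\eta T}{\sqrt{\log T}}.$$
*Then Algorithm 1, with suitable offsets, achieves $(1+\varepsilon)B$ in expectation, and no policy achieves $(1-\varepsilon)B$ in expectation.*

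The proof and the offsets are in Appendix C.1. The sum $\sum_{j\ge2}T/B_j^2$ equals $2e$ times a weighted average of the ratios $B_1/B_j$. The second condition thus says that a typical arm has a much larger budget than arm 1. The third condition only excludes budgets close to the trivial value $T$.

**Corollary 3.4.** *Suppose that $B_1/(K\sqrt{\log T})\to\infty$ and $B_1/\sqrt{KT}\to0$. Among policies with $\mathbb E[R_1]\le B_1$ on all instances, the minimax expected regret relative to the best arm is*
$$(1+o(1))\,\frac{(K-1)T}{2eB_1}.$$

Here $K$ may be fixed or may grow with $T$. The constant $1/(2e)$ replaces the range from $1/64$ to $252^2$ described in Section 1.

## 4 The Frontier for High-Probability Regret

### 4.1 The Frontier Surface

For a probability vector $w$ on $[K]$, let $\Phi(w)=\sum_i\sqrt{w_i(1-w_i)}$. Define
$$\mathcal P=\big\{\beta\in(0,\infty)^K:\ \langle w,\beta\rangle\ge\Phi(w)\text{ for all probability vectors }w\big\}.$$
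For $w$ in the open simplex, put
$$c_i=\sqrt{\frac{1-w_i}{w_i}},\qquad b_i(w)=\frac{c_i}2+\sum_{j\ne i}\frac1{2c_j}.\tag{4.1}$$

**Proposition 4.1.** *Every $b(w)$ lies in $\mathcal P$ and satisfies $\langle w,b(w)\rangle=\Phi(w)$. For every $\beta\in(0,\infty)^K$, the smallest multiple of $\beta$ that lies in $\mathcal P$ equals $b(w)$ for some $w$ in the open simplex.*

The proof is in Appendix C.2. The points $b(w)$ therefore form the whole lower boundary of $\mathcal P$.

### 4.2 Matching Upper and Lower Bounds

**Theorem 4.2.** *Let $L\ge1$ and let all offsets be at most $T$. For every instance and every arm $i$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_i\le H_i+\frac{T\big(L+\log(10L)\big)}{2h_i}+(K-1)\Big(2+\sqrt{2\log(2T/\delta)}\Big).$$

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$ and $L\ge700\,\varepsilon^{-2}\log(300/\varepsilon^2)$. Let $w$ be in the open simplex and let $B=\sqrt{2TL}\;b(w)$. If $\max_iB_i\le\varepsilon T/14$, then $(1-\varepsilon)B$ is not $\delta$-achievable.*

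These theorems are proved in Appendices A.2 and B.2. Together they identify the frontier.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all $K$, all $T$, all $\delta\le\eta$ and all $w$ in the open simplex. Let $B=\sqrt{2TL}\;b(w)$ and suppose that $\max_iB_i\le\eta T/\sqrt{\log T}$. Then Algorithm 1 with $h_j=\sqrt{2TL}/(2c_j)$ $\delta$-achieves $(1+\varepsilon)B$, and no policy $\delta$-achieves $(1-\varepsilon)B$.*

The proof is in Appendix C.3. For two arms the frontier is the hyperbola $B_1B_2=2TL$. For one strongly favored arm, take $w=(1-(K-1)s,s,\dots,s)$ with $(K-1)s\to0$. Then (4.1) gives
$$B_1B_j=(1+o(1))\,\tfrac12\big(1+\sqrt{K-1}\big)^2\,TL\qquad(j\ge2).$$
In contrast with Corollary 3.4, this product is not proportional to $K-1$. So (1.2) does not have the exact shape of the high-probability frontier.

The lower bound starts from an instance whose means are, up to shift and scale, $-1/\sqrt{w_i(1-w_i)}$. On it, a policy can reduce its regret relative to arm $i$ on nearby instances in two ways: by pulling arm $i$ more, or by earning more overall. We show that both options are exhausted exactly at the allocation $w$.

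## 5 Conclusion

We determined the Pareto regret frontier of stochastic bandits with its sharp constant, in every direction for high-probability regret and for unbalanced budgets in expectation. A greedy rule with one offset per arm attains both frontiers. Our results assume a known horizon, and we have not optimized the dependence of $\eta$ on $\varepsilon$. They do not give the exact expected-regret frontier when $\sum_{j\ge2}T/B_j^2$ is of constant order.

## Appendix A. Proof of the Regret Bounds of Algorithm 1

Fix an arm $i$, which need not be optimal, and write $h=h_i$ and $H=H_i$.

Define the *auxiliary run* by deleting arm $i$ and running Algorithm 1 for $T$ rounds on the same rewards $r_{j,n}$. Let $J_l$ be the $l$-th arm it pulls, $V_l$ the index of that arm just before the pull, and $\zeta_l$ the noise of the pull. Put $m_0=+\infty$ and
$$m_k=\min_{l\le k}V_l,\qquad Z_k=\sum_{l\le k}\zeta_l,\qquad \Gamma=\max_{l\le T}(-\zeta_l)^+,\qquad \hat D=(K-1)(2+\Gamma).$$
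The auxiliary run is independent of the rewards of arm $i$, and each $\zeta_l$ is 1-subgaussian given the earlier auxiliary pulls. Hence $\mathbb P(\Gamma>z)\le Te^{-z^2/2}$ for $z>0$, and $\mathbb Ee^{\lambda\Gamma}\le2Te^{\lambda^2/2}$ for $\lambda>0$. By Jensen's inequality, $\mathbb E\Gamma\le\sqrt{2\log(2T)}$, so $\mathbb E\hat D\le D$.

Whenever the real run pulls an arm other than $i$, it picks the best index among those arms. By induction, these pulls are exactly the first $M=T-N_i(T)$ pulls of the auxiliary run. Let
$$W_n=-\sum_{s\le n}\xi_{i,s},\qquad x_n=\frac{W_n-h}{n}=\mu_i-U_i(n).$$
At each of those $M$ pulls, the chosen index is at least the current index of arm $i$. With the convention $\max\emptyset=-\infty$, this gives
$$m_M\ \ge\ \mu_i-\max_{1\le n\le T-M}x_n.\tag{A.1}$$

We use three lemmas, which are proved in Appendix D.

**Lemma A.1.** *Let $S_n$ be the partial sums of conditionally 1-subgaussian martingale differences. For $\alpha,\beta>0$, we have $\mathbb P(\exists n:S_n\ge\alpha+\beta n)\le e^{-2\alpha\beta}$.*

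**Lemma A.2.** *On every sample path, for all $0\le k\le T$, all real $a\le\min\{m_k,2\}$ and all sets $\mathcal S$ of arms,*
$$\sum_{l\le k:\,J_l\in\mathcal S}(a-\mu_{J_l})\ \le\sum_{l\le k:\,J_l\in\mathcal S}\zeta_l+H+\hat D .$$

**Lemma A.3.** *Let $G=H+D+\sqrt T$. For $1\le k\le T$, $a\le1$ and $s>0$,*
$$\mathbb P(m_k\ge a,\ m_T<a-s)\le\frac{2G}{sk}.$$

### A.1 Proof of Theorem 3.1

Let $X=\max_{1\le n\le T}x_n^+$ and $y_k=(\mu_i-m_k)^+$. The sequence $(y_k)$ is nondecreasing and independent of $X$. By (A.1), $y_M\le X$.

Lemma A.2 with $k=M$, $a=\mu_i-y_M$ and all arms gives $R_i\le My_M+Z_M+H+\hat D$. The variable $Z_M$ is the total noise in the rounds of the real run with $A_t\ne i$, so it has mean zero. Therefore
$$\mathbb E[R_i]\le H+D+\mathbb E[My_M].\tag{A.2}$$

Lemma A.1 gives
$$\mathbb P(X\ge u)\le e^{-2hu}\qquad(u\ge0).\tag{A.3}$$
Hence $\mathbb E[My_M]\le T\,\mathbb EX\le T/(2h)$, which is the first bound.

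If $X>0$, then $W_n\ge h\ge h/2+hn/(2T)$ for some $n\le T$. By Lemma A.1 this has probability at most $e^{-h^2/(2T)}$. Taking the geometric mean with (A.3) gives $\mathbb P(X\ge u)\le e^{-hu-h^2/(4T)}$ for $u>0$. Integration yields the second bound.

For the third bound, let $q=(hG/T)^{1/3}$. We may assume $q\le1$, since otherwise the first bound is smaller. Put $k=\lceil qT\rceil$. If $M<k$, then $My_M\le qTX$. If $M\ge k$, then $y_k\le y_M\le\min\{X,y_T\}$. Consequently
$$\mathbb E[My_M]\le\underbrace{qT\,\mathbb EX}_{I_1}+\underbrace{T\,\mathbb E\big[y_k\mathbf 1\{X\ge y_k\}\big]}_{I_2}+\underbrace{T\int_0^\infty\mathbb P(y_k\le u<y_T,\ X>u)\,du}_{I_3}.$$

**Bounding term $I_1$:** By (A.3), $I_1\le qT/(2h)$.

**Bounding term $I_2$:** Condition on the auxiliary run and apply (A.3). This gives
$$I_2\le T\,\mathbb E\big[y_ke^{-2hy_k}\big]\le\frac{T}{2eh}.$$

**Bounding term $I_3$:** Let $s=q/h$. For $u\ge0$, Lemma A.3 with $a=\mu_i-u$ gives
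$$\mathbb P(y_k\le u,\ y_T>u+s)\le\frac{2G}{sk}\le\frac{2hG}{q^2T}=2q.$$
By independence and (A.3),
$$I_3\le T\int_0^\infty e^{-2hu}\big(\mathbb P(u<y_T\le u+s)+2q\big)\,du\le Ts+\frac{qT}h=\frac{2qT}{h}.$$

**Completing the proof:** The three terms sum to at most $(T/h)\big(1/(2e)+3q\big)$. Substituting into (A.2) gives the third bound. ∎

### A.2 Proof of Theorem 4.2

Let $x=\max_{1\le n\le T-M}x_n$ and $a=\mu_i-\max\{x,-h/T\}$. Then $a\le m_M$ by (A.1), and $a\le2$ because $h\le T$. Lemma A.2 gives
$$R_i\le M(\mu_i-a)+Z_M+H+\hat D=M\Big(x+\frac hT\Big)^++\Big(Z_M-\frac{hM}T\Big)+H+\hat D .$$
Every $n$ in the definition of $x$ satisfies $M\le T-n$. Hence
$$R_i\le\underbrace{\max_{1\le n\le T}(T-n)\Big(x_n+\frac hT\Big)^+}_{I_1}+\underbrace{\max_{0\le k\le T}\Big(Z_k-\frac{hk}T\Big)}_{I_2}+H+\hat D.\tag{A.4}$$

**Bounding term $I_1$:** Fix $y>0$ and let $r>0$ solve $r^2/(r+h)=y$. If $I_1\ge y$, then for some $n<T$, with $s=n/T$,
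$$W_n\ge h(1-s)+\frac{ys}{1-s}.$$
This curve lies above a straight line, because
$$h(1-s)+\frac{ys}{1-s}-\frac{hr}{r+h}-rs=\frac{\big(h-(r+h)s\big)^2}{(r+h)(1-s)}\ge0 .$$
Lemma A.1 with $\alpha=hr/(r+h)$ and $\beta=r/T$ gives $\mathbb P(I_1\ge y)\le e^{-2hy/T}$.

**Bounding term $I_2$:** Lemma A.1 directly gives $\mathbb P(I_2\ge y)\le e^{-2hy/T}$.

**Completing the proof:** The term $I_1$ depends only on arm $i$, and $I_2$ depends only on the auxiliary run. Their sum is therefore stochastically dominated by a sum of two independent exponential variables with mean $T/(2h)$. Thus
$$\mathbb P\big(I_1+I_2>Tz/(2h)\big)\le(1+z)e^{-z}.$$
For $z=L+\log(10L)$ and $L\ge1$ we have $1+z\le5L$, so this probability is at most $\delta/2$. Also, $\Gamma\le\sqrt{2\log(2T/\delta)}$ with probability at least $1-\delta/2$. The theorem follows from (A.4). ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Theorem 3.2

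We use the following known inequality.

**Lemma B.1** (Garivier et al., 2019). *For any policy, any two unit-variance Gaussian instances $\mu,\mu'$, and any $[0,1]$-valued function $F$ of the history,*
$$\sum_j\mathbb E_\mu[N_j(T)]\,\frac{(\mu_j-\mu'_j)^2}{2}\ \ge\ \mathrm{kl}\big(\mathbb E_\mu F,\ \mathbb E_{\mu'}F\big).$$

Let $\Delta_j=eB_j/T\le1/2$. Take $\mu_1=1/2$ and $\mu_j=1/2-\Delta_j$ for $j\ge2$. Fix $j\ge2$, and let $\mu'$ agree with $\mu$ except that $\mu_j'=1/2+\Delta_j$. Put
$$p=\mathbb E_\mu[N_j(T)]/T,\qquad q=1-\mathbb E_{\mu'}[N_j(T)]/T.$$
Under $\mu'$, every other arm is worse than $j$ by at least $\Delta_j$. Hence $T\Delta_jq\le B_j$, that is, $q\le1/e$.

Apply Lemma B.1 with $F=1-N_j(T)/T$. The binary entropy of $p$ is at most $p\log(e/p)$, so
$$v:=2\Delta_j^2Tp\ \ge\ \mathrm{kl}(1-p,q)\ \ge\ (1-p)\log\frac1q-p\log\frac ep\ \ge\ 1-p\log\frac{e^2}p\ \ge\ 1-2\sqrt p .\tag{B.1}$$
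The last step uses $s\log(e/s)\le1$ with $s=\sqrt p$.

If $v<1$, then $p<T/(2e^2B_j^2)$, and so $2\sqrt p\le\sqrt T/B_j$. In every case, therefore, $v\ge1-\sqrt T/B_j$. Arm $j$ contributes $\Delta_jTp=vT/(2eB_j)$ to $\mathbb E_\mu[R_1]$. Summing over $j$ proves the first statement.

For the second statement, take $\mu'=(1/2-\Delta_2,\,1/2)$, so that again $q\le1/e$. The count $N_2(T)$ is determined when the policy commits. We may therefore apply Lemma B.1 to the process that pulls a dummy arm, common to both instances, from then on. Each pair of pulls contributes $\Delta_2^2$, and there are at most $N_2(T)$ pairs. So (B.1) holds with $v=\Delta_2^2Tp$. If $v<1$, then $2\sqrt p\le2\sqrt T/(eB_2)$, so again $v\ge1-\sqrt T/B_2$. Finally, $\mathbb E_\mu[R_1]=vT/(eB_2)$. ∎

### B.2 Proof of Theorem 4.3

Let $u=\sqrt{2L/T}$. For $\nu\in\mathbb R^K$, let $\mathbb P_\nu$ refer to the Gaussian instance with means $1/2+u\nu_j$. Put $p_j=N_j(T)/T$. On this instance,
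$$R_i=\sqrt{2TL}\,\big(\nu_i-\langle p,\nu\rangle\big).$$
We need the following change of measure, which is proved in Appendix D.

**Lemma B.2.** *Let $\theta\in(0,1)$ and $\nu'=\nu+(1-\theta)v$. Let $\tau\le T$ be a stopping time, and let $E$ be an event determined at time $\tau$ on which $\sum_jv_j^2N_j(\tau)/T\le1+\theta$. If $\mathbb P_{\nu'}(E)\le\delta$, then $\mathbb P_\nu(E)\le e^{-\theta^2L/4}$.*

Suppose that some policy $\delta$-achieves $(1-\varepsilon)B$. Write $b=b(w)$ and $\bar b=\max_ib_i$. Set $\theta=1/\lceil12/\varepsilon\rceil$, so that $\varepsilon/13\le\theta\le\varepsilon/12$. Let $c(s)=\sqrt{(1-s)/s}$, with $c(0)=\infty$. Its inverse is $f(a)=1/(1+a^2)$.

**The hard instance:** Label the arms so that $w_1$ is largest, and define
$$g_j=\frac12\Big(c_j+\frac1{c_j}\Big)=\frac1{2\sqrt{w_j(1-w_j)}},\qquad d_j=g_j-g_1,\qquad \nu_j=-d_j .$$
For $j\ge2$ we have $w_j\le\min\{w_1,1-w_1\}$. Hence $c_j\ge1$ and $0\le d_j\le g_j\le c_j$ for these $j$. In particular, arm 1 is optimal in $\nu$.

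Directly from (4.1), for all $i$ and all $j\neq i$,
$$w_ig_i=\frac1{2c_i},\qquad b_i=\langle w,g\rangle-g_i+c_i,\qquad c_i\le2b_i,\qquad b_ib_j\ge1 .\tag{B.2}$$
Since $c_i-g_i=(c_i-1/c_i)/2$ increases with $c_i$, we also have $b_1\le b_i$.

Let
$$Y=\langle p-w,\nu\rangle=\sum_{j\ge2}d_j(w_j-p_j)$$
be the normalized gain of the policy over the allocation $w$. Then
$$\nu_i-\langle p,\nu\rangle=b_i-c_i-Y,\qquad Y\le\sum_{j\ge2}w_jg_j\le b_1.\tag{B.3}$$

**Bounding the probability of a bad arm:** Fix $i$ and let $A=3b_i$. Call arm $i$ *bad* if
$$\nu_i-\langle p,\nu\rangle+\min\{c(p_i),A\}>(1-\varepsilon)b_i+2\theta A,$$
and *good* otherwise. We claim that
$$\mathbb P_\nu(i\text{ is bad})\le\pi:=(1/\theta+1)\,e^{-\theta^2L/4}.\tag{B.4}$$

We split the event into $1/\theta+1$ parts according to $c(p_i)$ and apply Lemma B.2 to each part. The directions $v$ that we use have entries of size at most $\max\{A,1/(\theta A)\}$. By (B.2), this is at most $13\bar b/(3\varepsilon)$, and $|\nu_j|\le2\bar b$. Since $u\bar b=\max_iB_i/T\le\varepsilon/14$, all the means involved lie in $[0,1]$.

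*Case 1: $a\le c(p_i)<a'$, where $a=l\theta A$, $a'=a+\theta A$ and $l\in\{0,\dots,1/\theta-1\}$.* Take $v_i=a$ and $v_j=-1/a'$ for $j\ne i$. Write $\hat c=c(p_i)$, so that $1-p_i=\hat c^2p_i$. Then
$$\sum_jv_j^2p_j=a^2p_i+\frac{1-p_i}{a'^2}\le(1-p_i)+p_i=1,$$
and
$$\hat c-\big(v_i-\langle p,v\rangle\big)=(1-p_i)(\hat c-a)+p_i\,\frac{\hat c}{a'}\,(a'-\hat c)\le\theta A .$$
It follows that $(1-\theta)(v_i-\langle p,v\rangle)\ge\hat c-2\theta A$. If arm $i$ is bad, then $\nu_i'-\langle p,\nu'\rangle>(1-\varepsilon)b_i$. By the guarantee of the policy, this has probability at most $\delta$ under $\nu'$. Lemma B.2 applies with $\tau=T$.

*Case 2: $c(p_i)\ge A$, that is, $p_i\le f(A)$.* Take $v_i=A$ and $v_j=-1/A$ for $j\neq i$. Then
$$v_i-\langle p,v\rangle=(A+1/A)(1-p_i)\ge A.$$
If $A\ge1$, the quantity $\sum_jv_j^2p_j=A^2p_i+(1-p_i)/A^2$ is nondecreasing in $p_i$ and equals $1$ at $p_i=f(A)$. We conclude as in Case 1.

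If $A<1$, then $i=1$, because $3b_j\ge3c_j/2>1$ for $j\ge2$. Arm 1 is optimal in $\nu$, so on the whole event $E=\{p_1\le f(A)\}$ we have
$$\nu'_1-\langle p,\nu'\rangle\ge(1-\theta)A>b_1.$$
Thus $\mathbb P_{\nu'}(E)\le\delta$. Let $\tau$ be the first round by which the other arms have been pulled $\lceil T(1-f(A))\rceil$ times in total, with $\tau=T$ if this never happens. The event $E$ is determined at time $\tau$, and on it
$$\sum_j\frac{v_j^2N_j(\tau)}T\le A^2f(A)+\frac{1-f(A)}{A^2}+\frac1{A^2T}=1+\frac{(u/A)^2}{2L}\le1+\theta .$$
The last step uses $u/A\le u\bar b\le1$ and $L\ge1/\theta$. Lemma B.2 applies again, and (B.4) follows.

**Selecting an outcome:** The assumption on $L$ gives $21\pi/\varepsilon\le294\,\varepsilon^{-2}e^{-\varepsilon^2L/676}<1$. By (B.3), (B.4) and Markov's inequality, the following three statements fail with probability at most $\pi$, $4\pi/\varepsilon$ and $16\pi/\varepsilon$, respectively:
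$$\text{arm 1 is good},\qquad\sum_{j\ge2\text{ bad}}w_jg_j<\frac{\varepsilon b_1}4,\qquad\sum_{j\ge2\text{ bad}}w_j<\frac{\varepsilon}{16}(1-w_1).\tag{B.5}$$
Fix an outcome on which all three hold.

For a good arm $i$, (B.3) and $6\theta\le\varepsilon/2$ give $\min\{c(p_i),3b_i\}\le c_i+Y-\varepsilon b_i/2$. The right side is less than $3b_i$, because $c_i\le 2b_i$ and $Y\le b_i$. Hence
$$c(p_i)\le c_i+Y-\varepsilon b_i/2\qquad\text{for every good arm }i.\tag{B.6}$$

**Bounding the gain $Y$:** Let $z=(Y-\varepsilon b_1/2)^+$. The function $f$ is convex on $[1,\infty)$, and $f'(c_j)=-w_j/g_j$. For a good arm $j\ge2$, (B.6) therefore gives
$$p_j\ge f(c_j+z)\ge w_j-w_jz/g_j,$$
so $d_j(w_j-p_j)\le w_jz$. For a bad arm, $d_j(w_j-p_j)\le w_jg_j$. Summing and using (B.5), we get $Y\le z+\varepsilon b_1/4$. If $z>0$, this reads $Y\le Y-\varepsilon b_1/4$, which is impossible. Hence $z=0$ and $Y\le\varepsilon b_1/4$.

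**Completing the proof:** By (B.6) and (B.2), every good arm now satisfies
$$c(p_i)\le c_i-\varepsilon b_i/4\le(1-\varepsilon/8)c_i.$$
In particular, $p_1\ge w_1$. For a good arm $j\ge2$, since $w_j\le1/2$,
$$\frac1{p_j}\le1+\Big(1-\frac\varepsilon8\Big)c_j^2=\frac{1-\frac\varepsilon8(1-w_j)}{w_j}\le\frac{1-\varepsilon/16}{w_j}.$$
Together with the last statement of (B.5), this gives $\sum_{j\ge2}p_j>1-w_1$. Then $\sum_jp_j>1$, a contradiction. ∎

## Appendix C. Proof of the Frontier Characterizations

### C.1 Proof of Theorem 3.3 and Corollary 3.4

Let $\theta=(\varepsilon/22)^3$ and $\eta=\theta^4/28$. Then $B_K\le T/(2e)$ and $\sqrt T/B_j\le\sqrt\eta$ for $j\ge2$. By Theorem 3.2, any policy that meets the budgets $B_2,\dots,B_K$ has, on some instance,
$$\mathbb E[R_1]\ge(1-\sqrt\eta)B_1>(1-\varepsilon)B_1.$$
This proves the negative statement.

For the positive statement, call an arm $j\ge2$ *light* if $B_j\ge B_1/\theta$, and *heavy* otherwise. Choose
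$$h_1=\theta B_2,\qquad h_j=\frac T{2eB_j}\ \ (j\text{ light}),\qquad h_j=\frac T{\theta B_j}\ \ (j\text{ heavy}).$$
The offsets of the heavy arms sum to at most $(B_1/\theta^2)\sum_{j\ge2}T/B_j^2\le\theta B_1$. Also, $B_1\ge(K-1)\sqrt{\log T}/(2e\eta)$, while $D\le5(K-1)\sqrt{\log T}$. Therefore
$$H_1\le(1+\theta)B_1,\qquad D\le\theta B_1,\qquad\sqrt T\le\theta B_2 .$$
We now apply one of the three bounds of Theorem 3.1 to each kind of arm.

**Arm 1:** Since $T/B_2\le2eB_1$ and $e^{-x}\le1/x$,
$$\frac T{h_1}e^{-h_1^2/(4T)}\le\frac{2eB_1}\theta\cdot\frac{4\eta}{\theta^2}\le\theta B_1 .$$
The second bound gives $\mathbb E[R_1]\le(1+3\theta)B_1$.

**Heavy arms:** The first bound gives
$$\mathbb E[R_j]\le(1+2\theta)B_1+\theta B_2+\theta B_j/2\le(1+4\theta)B_j.$$

**Light arms:** Here $B_1\le\theta B_j$, so $H_j+D+\sqrt T\le5\theta B_j$ and $h_j(H_j+D+\sqrt T)/T\le\theta$. The third bound gives
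$$\mathbb E[R_j]\le\big(1+5\theta+6e\,\theta^{1/3}\big)B_j\le(1+22\,\theta^{1/3})B_j=(1+\varepsilon)B_j .$$
This proves Theorem 3.3.

For Corollary 3.4, consider the vector with first entry $\beta$ and all other entries $(K-1)T/(2e\beta)$. For fixed $\varepsilon$ and $\beta=B_1/(1\pm\varepsilon)$, it eventually satisfies the hypotheses of Theorem 3.3. Hence the constrained minimax regret eventually lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times $(K-1)T/(2eB_1)$. ∎

### C.2 Proof of Proposition 4.1

In the open simplex, $\partial_i\Phi(w)=(c_i-1/c_i)/2$ and $\Phi(w)-\langle w,\nabla\Phi(w)\rangle=\sum_j1/(2c_j)$. Thus
$$b_i(w)=\partial_i\Phi(w)+\Phi(w)-\langle w,\nabla\Phi(w)\rangle.\tag{C.1}$$
For any probability vector $w'$, the concavity of $\Phi$ gives
$$\langle w',b(w)\rangle=\Phi(w)+\langle w'-w,\nabla\Phi(w)\rangle\ge\Phi(w'),$$
with equality at $w'=w$. This is the first claim.

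Given $\beta$, let $w$ maximize $\Phi(w)/\langle w,\beta\rangle$ over the closed simplex, with value $\rho>0$. Then $\rho\beta$ is the smallest multiple of $\beta$ in $\mathcal P$. Moreover, $w$ maximizes $\Phi-\rho\langle\cdot,\beta\rangle$, with value zero.

The point $w$ is not a vertex, since $\Phi$ vanishes there. So some $w_j$ lies in $(0,1)$. If $w_i=0$ for some $i$, moving a small mass $s$ from $j$ to $i$ would raise the objective by $\sqrt s-O(s)>0$. Hence $w$ is in the open simplex.

By first-order optimality, $\rho\beta_i-\partial_i\Phi(w)$ does not depend on $i$. Averaging with weights $w_i$ shows that its value is $\Phi(w)-\langle w,\nabla\Phi(w)\rangle$. By (C.1), $\rho\beta=b(w)$. ∎

### C.3 Proof of Theorem 4.4

For small $\eta$, the negative statement is Theorem 4.3.

The stated offsets satisfy $B_i=H_i+TL/(2h_i)$ for every $i$. Hence $h_j\le\max_iB_i\le T$, and
$$h_j\ge\frac{TL}{2B_j}\ge\frac{L\sqrt{\log T}}{2\eta}.$$
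It follows that $B_i\ge(K-1)L\sqrt{\log T}/(2\eta)$. For $L\ge1$ and $T\ge2$ we have $2+\sqrt{2\log(2T/\delta)}\le7L\sqrt{\log T}$. Theorem 4.2 therefore gives, with probability at least $1-\delta$,
$$R_i\le\Big(1+\frac{\log(10L)}L+14\eta\Big)B_i .$$
Since $L\ge\log(1/\eta)$, this is at most $(1+\varepsilon)B_i$ for small $\eta$. ∎

## Appendix D. Proof of the Technical Lemmas

### D.1 Proof of Lemma A.1

This is the classical line-crossing inequality. The process $\exp(2\beta S_n-2\beta^2n)$ is a nonnegative supermartingale that starts at $1$. On the event in question it reaches $e^{2\alpha\beta}$. By Ville's (1939) inequality, such a process reaches a level $x$ with probability at most $1/x$. ∎

### D.2 Proof of Lemma A.2

Suppose that arm $j\in\mathcal S$ is pulled $n\ge1$ times among the first $k$ auxiliary pulls. Before the last of these pulls its index was at least $m_k\ge a$. Hence
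$$\sum_{s<n}r_{j,s}+h_j\ge(n-1)a,$$
which also holds when $n=1$. Rearranging gives
$$n(a-\mu_j)\le\sum_{s\le n}\xi_{j,s}+h_j+(a-\mu_j)-\xi_{j,n}\le\sum_{s\le n}\xi_{j,s}+h_j+2+\Gamma .$$
Sum over the at most $K-1$ such arms. ∎

### D.3 Proof of Lemma A.3

Call an arm $j\ne i$ *low* if $\mu_j\le a-s/2$, and *high* otherwise. Let $\tau$ be the first $l\le T$ with $V_l<a-s$, and let $\tau=T+1$ if there is none. Define
$$Q=\sum_{l\le k}\mathbf 1\{J_l\text{ low}\}\,\zeta_l-\sum_{l<\tau}\mathbf 1\{J_l\text{ high}\}\,\zeta_l .$$
Both $J_l$ and $V_l$ are known before the $l$-th pull. The coefficient of $\zeta_l$ in $Q$ is therefore predictable and lies in $\{-1,0,1\}$. A 1-subgaussian variable has variance at most $1$, so $\mathbb E|Q|\le\sqrt T$.

Assume that $m_k\ge a$ and $m_T<a-s$, so that $k<\tau\le T$. Let $k'$ be the number of pulls of low arms among the first $k$. By Lemma A.2, the first sum in $Q$ is at least $sk'/2-H-\hat D$.

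Just before pull $\tau$, every index in the auxiliary run is below $a-s$. A high arm $j$ with $n$ pulls at that moment therefore has total noise at most $n(a-s-\mu_j)-h_j\le-ns/2$. The high arms have at least $k-k'$ pulls by then, so the second sum in $Q$ is at most $-s(k-k')/2$.

Together these bounds give $|Q|+H+\hat D\ge sk/2$. The left side is nonnegative and has mean at most $G$. Markov's inequality proves the lemma. ∎

### D.4 Proof of Lemma B.2

Let $\xi_t$ be the noise in round $t$ under $\nu$, and let $\gamma_t=u(\nu_{A_t}-\nu'_{A_t})$. Put $S=\sum_{t\le\tau}\gamma_t\xi_t$ and $V=\sum_{t\le\tau}\gamma_t^2$. The log-likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_{\nu'}$ at time $\tau$ is $\Lambda=S+V/2$. On $E$,
$$V\le2L(1-\theta)^2(1+\theta)\le2L(1-\theta).$$

For $\lambda>0$, optional stopping gives $\mathbb E_\nu e^{\lambda S-\lambda^2V/2}=1$. Hence
$$\mathbb E_\nu\big[\mathbf 1_Ee^{\lambda\Lambda}\big]\le e^{(\lambda^2+\lambda)(1-\theta)L},\qquad\text{while}\qquad\mathbb E_\nu\big[\mathbf 1_Ee^{-\Lambda}\big]=\mathbb P_{\nu'}(E)\le e^{-L}.$$
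Take $\alpha=\theta/2$ and $\lambda=\alpha/(1-\alpha)$. Hölder's inequality yields
$$\mathbb P_\nu(E)\le\big(\mathbb E_\nu[\mathbf 1_Ee^{-\Lambda}]\big)^{\alpha}\big(\mathbb E_\nu[\mathbf 1_Ee^{\lambda\Lambda}]\big)^{1-\alpha}\le\exp\Big(-\alpha L\Big(1-\frac{1-\theta}{1-\alpha}\Big)\Big)\le e^{-\theta^2L/4}.$$
∎
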